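\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{An Accelerated Coordinate Proximal Barrier Method for\\
Sufficient Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the absolute value equation (AVE) $Ax-|x|=b$ without assuming that its
residual is monotone.  We require only solvability and a finite handicap, as for
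sufficient linear complementarity problems.  This covers every solvable monotone AVE and
every AVE that is uniquely solvable for all right-hand sides.  We propose an accelerated
coordinate proximal barrier (ACPB) method that uses no line search, solves no linear
system and reads one column, or one block of columns, per iteration.  A weighted barrier
confines the iterates to a region in which a nonconvex merit function is close enough to
convex for acceleration.  We prove convergence to a solution, a residual complexity of
order $\varepsilon^{-1}$ with polynomial dependence on the handicap, and linear
convergence with neither a monotonicity margin nor uniqueness.  With one block the method
is deterministic and has a dimension-free $O(K^{-1})$ residual rate, an order that is
optimal for zero-respecting methods already on monotone AVEs.  This improves the
$O(K^{-1/2})$ theorem of Wang and Xia in both its rate and its hypothesis.
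\end{abstract}

\noindent\textbf{Keywords:} absolute value equation; sufficient matrix; handicap;
coordinate proximal method; acceleration.\quad
\textbf{MSC:} 65H10, 65K05, 90C33.

\section{Introduction}

Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for a
zero of the residual
\begin{equation}\label{eq:ave}
    \Phi(x):=Ax-|x|-b.
\end{equation}
The problem is equivalent to the linear complementarity problem (LCP) and is NP-hard in
general; see \cite{MangasarianMeyer2006} and the survey \cite{Hladik2026}.  Algorithms
therefore restrict $A$.  Generalized Newton, sign-flipping and Douglas--Rachford methods
\cite{Mangasarian2009,ChenXia2026,ChenYuHan2023} solve linear systems and are analyzed
under norm bounds on $A^{-1}$.  Randomized row-action methods avoid linear systems under
singular-value conditions \cite{XieQiHan2024}; see also \cite{ChenZhang2026}.
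Alternating and averaged projections converge globally for $P$-matrix LCPs
\cite{AlcantaraLee2022}.  For the larger class of sufficient LCPs, interior-point methods
need a number of Newton steps polynomial in the dimension and in a matrix parameter
called the handicap \cite{Kojima1991}; recent advances are in
\cite{NagyVegh2026,MaVeghVladu2026}.

Our subject is the complexity of methods that only multiply by columns of $A$ and their
transposes.  The closest work is the coordinate proximal predictor--corrector (CPPC)
method of Wang and Xia \cite{WangXia2026}.  They show that $\Phi$ is monotone exactly
when $\sym(A):=(A+A^\top)/2\succeq I$.  For a solvable monotone AVE they prove that CPPC
converges, and that after $K$ full matrix--vector products
\begin{equation}\label{eq:cppc}
    \min_{k\leq K}\|\Phi(x^k)\|\leq\frac{C_{\rm WX}R_0}{\sqrt{K+1}},
\end{equation}
where $R_0$ is the initial distance to the solution set and the constant $C_{\rm WX}$ is
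at least $8n$.  Their linear rate requires $\sym(A)\succ I$.  For general monotone
Lipschitz equations, anchored extragradient steps attain the faster order $K^{-1}$
\cite{YoonRyu2021}, and variance-reduced Halpern iterations give randomized analogues
\cite{Cai2023}.  These proofs use a monotonicity inequality that sufficient AVEs need not
satisfy.

We show that the accelerated order holds on the whole sufficient class.  Let $\chi\geq1$
be the handicap defined in \eqref{eq:handicap}; monotone AVEs have $\chi=1$.  Given a
bound $\bar\chi\geq\chi$, our accelerated coordinate proximal barrier (ACPB) method finds
a point with $\|\Phi(x)\|\leq\varepsilon\leq R_0$ in an expected number
\[
    O\Bigl(\chi^{5/2}\log(2\bar\chi)\,\Lambda
    \Bigl(\frac{R_0}{\varepsilon}+\log\Lambda\Bigr)\Bigr)
\]
of iterations.  Here $\Lambda=\sum_i(\|Ae_i\|+1)$ if each iteration uses one random
column, and $\Lambda=\|A\|+1$ for the deterministic version that uses all columns.  The
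same algorithm converges linearly to a solution of every solvable sufficient AVE.  To our
knowledge, no dimension-free $O(K^{-1})$ rate was known for a first-order method on this
class, or on its $P$-matrix subclass with bounded handicap.

Several ingredients are borrowed.  The merit function is a penalized form of the quadratic
program of an LCP \cite{Cottle1989}, and weighted barriers come from target-following
interior-point methods \cite{Jansen1996}.  The coordinate step is that of Fercoq, Qu and
Richt\'arik \cite{FercoqRichtarik2015,QuRichtarik2016}, with sampling as in
\cite{AllenZhu2016}.  The doubling of the regularization parameter follows
\cite{AllenZhu2018}, and acceleration from convexity toward a single point is familiar
from quasar-convex optimization \cite{Hinder2020}.  The new step is
Proposition~\ref{prop:epoch}: the handicap bounds the nonconvexity by the squared change
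of a lifted residual, and the barrier bounds that change by the progress already made.

Section~\ref{sec:structure} defines the handicap and the lifted residual, and
Section~\ref{sec:method} presents the method.  Convergence and rates are proved in
Section~\ref{sec:convergence}.  Section~\ref{sec:examples} contains a lower bound and two
examples.

\section{AVE structure and lifted residual}\label{sec:structure}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit vectors, and
$t^\pm=\max\{\pm t,0\}$.  Absolute values, squares, square roots and inequalities of
vectors are componentwise.  The set of zeros of \eqref{eq:ave} is $S$.

\subsection{Sufficiency and the handicap}

For $h\in\R^n$ put $s_i(h):=(Ah)_i^2-h_i^2$.  We call the AVE \emph{sufficient} if, for
some $\chi\geq1$,
\begin{equation}\label{eq:handicap}
    \sum_{i=1}^n s_i(h)^-\leq\chi\sum_{i=1}^n s_i(h)^+
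    \qquad\text{for all }h\in\R^n.
\end{equation}
The least such $\chi$ is its \emph{handicap}.  The terminology comes from the identity
$s_i(h)=((A+I)h)_i((A-I)h)_i$.  If $A-I$ is nonsingular, \eqref{eq:handicap} says that
the LCP matrix $(A+I)(A-I)^{-1}$ is a $P_*(\kappa)$-matrix with $\chi=1+4\kappa$
\cite{Kojima1991}, and the union of these classes over $\kappa$ is the class of
sufficient matrices \cite{Valiaho1996}.  We do not assume that $A-I$ is nonsingular.

Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$.  The AVE has a
unique solution for every $b$ if and only if $A-D$ is nonsingular for all
$D\in\mathcal D$ \cite{WuShen2021}.  In that case the condition number
$c_A:=\max_{D\in\mathcal D}\|(A-D)^{-1}\|$ of \cite{ZamaniHladik2023} is finite.

\begin{proposition}\label{prop:class}
\begin{enumerate}
\item[(i)] $\chi=1$ if and only if $\sigma_{\min}(A)\geq1$.  In particular,
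$\sym(A)\succeq I$ implies $\chi=1$.
\item[(ii)] If $\sigma_{\min}(WAW^{-1})\geq1$ for a positive diagonal matrix $W$, then
$\chi\leq\|W\|^2\|W^{-1}\|^2$.
\item[(iii)] If the AVE is uniquely solvable for every $b$, then
$\chi\leq\max\{1,c_A^2\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\chi=1$, \eqref{eq:handicap} reads $\|Ah\|\geq\|h\|$, and this follows from
$h^\top Ah\geq\|h\|^2$.  In (ii) we have $\|WAh\|\geq\|Wh\|$, that is,
$\sum_iW_{ii}^2s_i(h)^-\leq\sum_iW_{ii}^2s_i(h)^+$.  For (iii), choose $D\in\mathcal D$
with $|((A-D)h)_i|=(|(Ah)_i|-|h_i|)^+$ for all $i$.  Then
\[
    \sum_is_i(h)^-\leq\|h\|^2\leq c_A^2\|(A-D)h\|^2\leq c_A^2\sum_is_i(h)^+.
    \qedhere
\]
\end{proof}

Our standing hypothesis is
\begin{equation}\label{eq:assumption}
    \chi\leq\bar\chi<\infty,\qquad S\neq\varnothing,
\end{equation}
where $\bar\chi$ is an input of the algorithm.  For monotone AVEs one takes $\bar\chi=1$.

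\subsection{The lifted residual}

We replace $|x|$ by a variable $w$ and work in the cone
$\cC:=\{z=(x,w)\in\R^{2n}:w\geq|x|\}$.  For $0<\delta\leq1$ and $c\in\R^n$, define
\begin{equation}\label{eq:lifted}
\begin{aligned}
    g(z)&:=w^2-x^2, & r(z)&:=Ax-(1-\delta)w-c,\\
    \Psi(z)&:=\bigl(\sqrt{g(z)},\,r(z)/\sqrt\delta\bigr),\qquad
    & f(z)&:=\|w\|^2-\|x\|^2+\|r(z)\|^2/\delta.
\end{aligned}
\end{equation}
We write $f_{\delta,c}$ when the parameters matter.  The lifted residual $\Psi$ is defined
on $\cC$, where $f=\|\Psi\|^2$.  The function $f$ is a quadratic polynomial whose
quadratic part is
\[
    Q(h,d):=\|d\|^2-\|h\|^2+\|Ah-(1-\delta)d\|^2/\delta\geq-\|(h,d)\|^2.
\]
The form $Q$ can be indefinite.  The next lemma limits its negative values on differences
of points of $\cC$.  Its last assertion is an analogue of the existence of weighted
central paths \cite{Kojima1991}.

\begin{lemma}[Stability]\label{lem:stability}
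Let $z=(x,w)$ and $z'=(x',w')$ lie in $\cC$, and let $H:=\|\Psi(z)-\Psi(z')\|$.  Then
\begin{equation}\label{eq:stability}
    Q(z-z')\geq-(\chi-1)H^2,\qquad
    \delta\|w-w'\|^2\leq\chi H^2,\qquad
    \delta\|x-x'\|^2\leq\chi H^2.
\end{equation}
Moreover, $\Psi$ maps $\cC$ bijectively onto $\R^n_+\times\R^n$.
\end{lemma}

\begin{proof}
Put $h=x-x'$, $d=w-w'$, $\rho=r(z)-r(z')$, $t=\sqrt{g(z)}$ and $t'=\sqrt{g(z')}$.  Since
$w_i$ is the Euclidean length of $(x_i,t_i)$, we have $d_i^2\leq h_i^2+(t_i-t_i')^2$.
Hence
\[
    Q_i:=d_i^2-h_i^2+\rho_i^2/\delta\leq H_i^2:=(t_i-t_i')^2+\rho_i^2/\delta,
\]
where $\sum_iQ_i=Q(h,d)$ and $\sum_iH_i^2=H^2$.  Convexity of the square, applied to
$Ah=(1-\delta)d+\delta(\rho/\delta)$, gives $s_i(h)\leq Q_i-\delta d_i^2$.  In particular
$s_i(h)^+\leq H_i^2$, so \eqref{eq:handicap} yields $\sum_is_i(h)\geq-(\chi-1)H^2$.
Therefore
\[
    H^2\geq Q(h,d)\geq\delta\|d\|^2-(\chi-1)H^2,
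\]
which proves the first two bounds.  The third follows from
\[
    \|h\|^2=\|d\|^2+\|\rho\|^2/\delta-Q(h,d)
    \leq(1-\delta)\|d\|^2+\chi H^2\leq\chi H^2/\delta.
\]
Now fix $t\geq0$ and let $G(x):=r(x,\sqrt{x^2+t^2})$.  This map is continuous, and
\eqref{eq:stability} gives $\delta\|x-x'\|\leq\sqrt\chi\,\|G(x)-G(x')\|$.  Thus $G$ is
injective with closed range.  Its range is open by invariance of domain, so $G$ is a
bijection of $\R^n$.  This proves the last assertion.
\end{proof}

For an anchor $\bar x\in\R^n$, the choice $c=b+\delta|\bar x|$ corresponds to the
regularized residual
\[
    \Phi_{\delta,\bar x}(x):=\Phi(x)+\delta(|x|-|\bar x|)=r(x,|x|).
\]

\begin{lemma}[Regularization]\label{lem:regularization}
For all $x,x',\bar x\in\R^n$,
\begin{align}
    \delta\|x-x'\|&\leq\sqrt\chi\,
    \|\Phi_{\delta,\bar x}(x)-\Phi_{\delta,\bar x}(x')\|,\label{eq:expansive}\\
    \|\Phi(x)\|&\leq2\sqrt\chi\,
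    \bigl(\|\Phi_{\delta,\bar x}(x)\|+\delta\dist(\bar x,S)\bigr).\label{eq:transfer}
\end{align}
\end{lemma}

\begin{proof}
Apply \eqref{eq:stability} to $(x,|x|)$ and $(x',|x'|)$ to obtain \eqref{eq:expansive}.
Let $x^*\in S$ be nearest to $\bar x$, and put
$a:=\|\Phi_{\delta,\bar x}(x)\|+\delta\|x^*-\bar x\|$.  Since
$\|\Phi_{\delta,\bar x}(x^*)\|\leq\delta\|x^*-\bar x\|$, \eqref{eq:expansive} gives
$\delta\|x-x^*\|\leq\sqrt\chi\,a$.  Hence
$\|\Phi(x)\|\leq\|\Phi_{\delta,\bar x}(x)\|+\delta\|x-\bar x\|\leq(1+\sqrt\chi)a$.
\end{proof}

\section{The accelerated proximal barrier method}\label{sec:method}

\subsection{The ACPB iteration}

Partition $\{1,\ldots,n\}$ into blocks $I_1,\ldots,I_q$.  Let $A_j$ consist of the columns
indexed by $I_j$, and let $z_{(j)}:=(x_i,w_i)_{i\in I_j}$.  Choose
\[
    L_j\geq\|A_j\|+1,\qquad
    \Lambda:=\sum_{j=1}^qL_j,\qquad
    \pi_j:=\frac{L_j}{\Lambda},\qquad
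    \gamma_j:=\frac1{2L_j}.
\]
Then $\Lambda\geq\|A\|+1>1$, because \eqref{eq:handicap} excludes $A=0$.  The
Cauchy--Schwarz inequality and $\delta+(1-\delta)^2\leq1$ give
\begin{equation}\label{eq:block-smooth}
    Q(z)\leq(L_j^2/\delta)\|z\|^2\qquad\text{if $z$ is supported on block $j$}.
\end{equation}

Iterations are grouped into epochs, during which $\delta$ and $c$ are fixed.  An epoch
starts from a point $z^0\in\cC$, with $f_0:=f(z^0)$, $g^0:=g(z^0)$ and $r^0:=r(z^0)$.  Its
steps are taken on the model $F:=p+B$, where
\[
    p(z):=f(z)-f_0-\frac1\delta\langle r^0,r(z)-r^0\rangle,\qquad
    B(z):=-\frac12\sum_{i=1}^ng_i^0\log\frac{g_i(z)}{g_i^0}.
\]
If $g_i^0>0$, the $i$th term of $B$ is $+\infty$ unless $w_i>|x_i|$.  If $g_i^0=0$, it is
the convex indicator function of $\{w_i\geq|x_i|\}$.  Since
$g_i(z)=(w_i+x_i)(w_i-x_i)$, the function $B$ is closed, convex and separable in the
variables $w_i\pm x_i$.  Thus the minimizer $(x,w)=\prox_{\gamma B}(\hat x,\hat w)$ of
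$B+\|\cdot-(\hat x,\hat w)\|^2/(2\gamma)$ is given by
\begin{equation}\label{eq:prox}
    w_i\pm x_i=\frac12\Bigl(\hat w_i\pm\hat x_i
    +\sqrt{(\hat w_i\pm\hat x_i)^2+4\gamma g_i^0}\Bigr).
\end{equation}
Let $B_j$ be the sum of the terms of $B$ with $i\in I_j$.  Algorithm~\ref{alg:epoch}
states one epoch.  It steps on $F$ but selects its output by $f$.  An \emph{iteration}
always means one pass through its loop.

\begin{algorithm}[ht]
\caption{$\textsc{Epoch}(z^0,\delta,c)$}\label{alg:epoch}
\begin{algorithmic}[1]
\State $\theta\gets\delta/\Lambda$, \ $N\gets\lceil1/\theta\rceil$, \ $v^0\gets z^0$
\For{$k=0,\ldots,N-1$}
    \State $y^k\gets(1-\theta)z^k+\theta v^k$; draw $j$ independently with probability $\pi_j$
    \State $v^{k+1}_{(j)}\gets\prox_{\gamma_jB_j}
           \bigl(v^k_{(j)}-\gamma_j\nabla p(y^k)_{(j)}\bigr)$; copy the other blocks from $v^k$
    \State $z^{k+1}\gets y^k+(\delta/L_j)(v^{k+1}-v^k)$
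\EndFor
\State \Return a point among $z^0,\ldots,z^N$ with the least value of $f$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:acpb} is the full method.  The procedure \textsc{Solve} reduces a
regularized residual by a factor $\zeta$.  Round $\nu$ calls it once with the fixed anchor
$x^0$, which yields the uniform rate.  It then moves the anchor for as long as the
residual halves, which yields linear convergence.  The points returned by \textsc{Solve}
are the \emph{outer iterates}, and the method stops if one of them lies in $S$.

\begin{algorithm}[ht]
\caption{Accelerated coordinate proximal barrier method (ACPB)}\label{alg:acpb}
\begin{algorithmic}[1]
\Require $A$, $b$, $x^0$, $\bar\chi$, the blocks $I_j$ and the constants $L_j$
\State $\zeta_*\gets1/(8\sqrt{\bar\chi})$, \ $a^0\gets\textsc{Solve}(x^0,x^0,1,1/\Lambda)$
\For{$\nu=1,2,\ldots$}
    \State $a^\nu\gets\textsc{Solve}(a^{\nu-1},x^0,2^{-\nu},\zeta_*)$, \ $x\gets a^\nu$
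    \Repeat
        \State $\bar x\gets x$, \ $x\gets\textsc{Solve}(\bar x,\bar x,2^{-\nu},\zeta_*)$
    \Until{$\|\Phi(x)\|>\frac12\|\Phi(\bar x)\|$}
\EndFor
\Statex
\Procedure{Solve}{$x,\bar x,\delta,\zeta$}
    \State $z\gets(x,|x|)$, \ $c\gets b+\delta|\bar x|$, \
           $T\gets\zeta^2\|\Phi_{\delta,\bar x}(x)\|^2/(16\bar\chi\delta)$
    \While{$\delta\leq1$}
        \While{$f_{\delta,c}(z)>T$}
            \State $z\gets\textsc{Epoch}(z,\delta,c)$
        \EndWhile
        \State $(x,w)\gets z$, \ $c\gets c+\delta w$, \ $\delta\gets2\delta$, \ $T\gets T/8$
    \EndWhile
    \State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Relation to the CPPC iteration}

The gradient of the smooth part of the model is
\[
    \nabla p(z)=\Bigl(-2x+\tfrac1\delta A^\top(2r(z)-r^0),\;
    2w-\tfrac{1-\delta}\delta(2r(z)-r^0)\Bigr).
\]
If $r(z^k)$ and $r(v^k)$ are stored, an iteration takes one product with $A_j^\top$, one
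with $A_j$ and $O(n)$ further operations, including the evaluation of $f$.  The stored
products carry over between epochs and calls, so $Ax^0$ is the only other product needed.

CPPC follows each coordinate proximal step by a correction that costs a full product.
With singleton blocks, an ACPB iteration costs $O(n)$ operations and its step size is
determined by a column norm.  With $q=1$, ACPB is deterministic, costs two full products
per iteration and needs a bound on $\|A\|$.  Unlike CPPC, it uses transposed products;
Section~\ref{sec:examples} explains why the larger class calls for them.

\section{Convergence and rate analysis}\label{sec:convergence}

\subsection{Contraction in one epoch}

Fix $\delta$, $c$ and $z^0$.  Let $\E_k$ denote expectation conditional on the first $k$
draws.  Every random variable in an epoch takes finitely many values.

\begin{lemma}[Barrier model]\label{lem:model}
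For every $z\in\dom B$,
\begin{equation}\label{eq:model-lower}
    2F(z)\geq f(z)-f_0+\|\Psi(z)-\Psi(z^0)\|^2.
\end{equation}
For $0<\eta\leq1/2$, the point $u\in\cC$ with $\Psi(u)=(1-\eta)\Psi(z^0)$ satisfies
\begin{equation}\label{eq:comparator}
    F(u)\leq-(\eta-2\eta^2)f_0,\qquad \delta\|u-z^0\|^2\leq2\chi\eta^2f_0.
\end{equation}
\end{lemma}

\begin{proof}
With $g=g(z)$, and with the logarithmic term read as zero when $g_i^0=0$,
\[
    2F(z)-f(z)+f_0=\sum_i\Bigl(g_i-g_i^0-g_i^0\log\frac{g_i}{g_i^0}\Bigr)
    +\frac1\delta\|r(z)-r^0\|^2.
\]
Since $\log t\leq2(\sqrt t-1)$, the $i$th summand is at least
$(\sqrt{g_i}-\sqrt{g_i^0})^2$.  This proves \eqref{eq:model-lower}.
Lemma~\ref{lem:stability} gives the existence of $u$ and the distance bound.  From
$g(u)=(1-\eta)^2g^0$ and $r(u)=(1-\eta)r^0$ we get
\[
    F(u)=\bigl(\eta^2-2\eta-\log(1-\eta)\bigr)\sum_ig_i^0
    +(\eta^2-\eta)\frac{\|r^0\|^2}\delta.
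\]
It remains to use $-\log(1-\eta)\leq\eta+\eta^2$.
\end{proof}

The first estimate of the next lemma adapts the argument of
\cite{FercoqRichtarik2015,QuRichtarik2016}, keeping the terms that convexity would allow
one to discard.  The second says that momentum does not raise the expected model value
above its initial value $F(z^0)=0$.

\begin{lemma}[One iteration]\label{lem:step}
All $z^k$ lie in $\dom B\subseteq\cC$.  There are numbers $\hat F_k\geq F(z^k)$,
determined by the first $k$ draws, such that $\hat F_0=0$ and, for every $u\in\dom B$,
\begin{equation}\label{eq:step}
\begin{split}
    \E_k\bigl[\hat F_{k+1}+\delta\|u-v^{k+1}\|^2\bigr]
    \leq{}&(1-\theta)\hat F_k+\theta F(u)+(1+\theta)\delta\|u-v^k\|^2\\
    &-\theta(1-\theta)Q(u-z^k).
\end{split}
\end{equation}
Moreover, $\E\hat F_k\leq0$ for all $k$.
\end{lemma}

\begin{proof}
\emph{Construction of $\hat F_k$.}  Put $\omega_j:=\delta/L_j=\theta/\pi_j\in[\theta,1]$.
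Let $\beta_j^0:=0$ and
\[
    \beta_j^{k+1}:=(1-\theta)\beta_j^k+\theta B_j(v^k_{(j)})
    +\omega_j\bigl(B_j(v^{k+1}_{(j)})-B_j(v^k_{(j)})\bigr).
\]
These numbers are finite because proximal points lie in $\dom B_j$.  For fixed $j$, the
pairs $Z^k:=(z^k_{(j)},\beta_j^k)$ and $V^k:=(v^k_{(j)},B_j(v^k_{(j)}))$ satisfy $Z^0=V^0$
and, whichever block is drawn,
\[
    Z^{k+1}-\omega_jV^{k+1}=(1-\theta)(Z^k-\omega_jV^k)+\theta(1-\omega_j)V^k.
\]
The epigraph $\mathcal E_j$ of $B_j$ is convex and contains $V^k$.  By induction,
$Z^k-\omega_jV^k\in(1-\omega_j)\mathcal E_j$, and so $Z^k\in\mathcal E_j$.  Thus
$z^k\in\dom B$ and $\hat F_k:=p(z^k)+\sum_j\beta_j^k\geq F(z^k)$.

\emph{Proof of \eqref{eq:step}.}  Write $z,v,y$ for $z^k,v^k,y^k$, and let
$\tilde v_{(j)}$ be the value of $v^{k+1}_{(j)}$ when block $j$ is drawn.  Using
$\pi_j\omega_j=\theta$ and \eqref{eq:block-smooth}, we obtain
\begin{align*}
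    \E_k\,p(z^{k+1})&\leq p(y)+\theta\langle\nabla p(y),\tilde v-v\rangle
      +\theta\sum_jL_j\|(\tilde v-v)_{(j)}\|^2,\\
    \E_k\sum_j\beta_j^{k+1}&=(1-\theta)\sum_j\beta_j^k+\theta B(\tilde v).
\end{align*}
The proximal problem of block $j$ is $2L_j$-strongly convex, so
\begin{multline*}
    \langle\nabla p(y),\tilde v-v\rangle+B(\tilde v)+\sum_jL_j\|(\tilde v-v)_{(j)}\|^2\\
    \leq\langle\nabla p(y),u-v\rangle+B(u)
    +\sum_jL_j\bigl(\|(u-v)_{(j)}\|^2-\|(u-\tilde v)_{(j)}\|^2\bigr).
\end{multline*}
Since $\theta L_j=\delta\pi_j$, the last sum multiplied by $\theta$ equals
$\delta(\|u-v\|^2-\E_k\|u-v^{k+1}\|^2)$.  Expanding the quadratic $p$ in two ways at the
point $y+\theta(u-v)=(1-\theta)z+\theta u$ gives
\[
    p(y)+\theta\langle\nabla p(y),u-v\rangle
    =(1-\theta)p(z)+\theta p(u)-\theta(1-\theta)Q(u-z)-\theta^2Q(u-v).
\]
Finally, $-\theta^2Q(u-v)\leq\theta^2\|u-v\|^2\leq\theta\delta\|u-v\|^2$.  Combining these
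relations proves \eqref{eq:step}.

\emph{Proof of $\E\hat F_k\leq0$.}  Fix $j$, and put $a=(v-z)_{(j)}$ and
$\tilde a=(\tilde v-z)_{(j)}$.  The block $(v^{k+1}-z^{k+1})_{(j)}$ equals
$(\omega_j-\theta)a+(1-\omega_j)\tilde a$ if $j$ is drawn, and $(1-\theta)a$ otherwise.
The two coefficients in the first expression are nonnegative and sum to $1-\theta$.
Convexity of the squared norm and the identity $\pi_j(\omega_j-\theta)=\theta(1-\pi_j)$
therefore give
\[
    \E_k\|(v^{k+1}-z^{k+1})_{(j)}\|^2
    \leq(1-\theta)\bigl((1-\pi_j)\|a\|^2+\pi_j\|\tilde a\|^2\bigr)
    =(1-\theta)\E_k\|(v^{k+1}-z^k)_{(j)}\|^2.
\]
Sum over $j$ and apply \eqref{eq:step} with $u=z^k$.  As $F(z^k)\leq\hat F_k$ and
$1+\theta\leq(1-\theta)^{-1}$,
\[
    \E_k\Bigl[\hat F_{k+1}+\frac\delta{1-\theta}\|v^{k+1}-z^{k+1}\|^2\Bigr]
    \leq\hat F_k+\frac\delta{1-\theta}\|v^k-z^k\|^2.
\]
The right-hand side vanishes at $k=0$, and the claim follows.
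\end{proof}

\begin{proposition}[Epoch contraction]\label{prop:epoch}
The output $z^+$ of Algorithm~\ref{alg:epoch} satisfies
\[
    \E f(z^+)\leq\Bigl(1-\frac1{48\chi^2}\Bigr)f(z^0).
\]
\end{proposition}

\begin{proof}
Let $\Gamma:=f_0-\min_{0\leq k\leq N}\E f(z^k)\geq0$.  Then $\E f(z^+)\leq f_0-\Gamma$, so
it suffices to bound $\Gamma$ from below.  Taking expectations in \eqref{eq:model-lower}
and using $\E F(z^k)\leq\E\hat F_k\leq0$, we get
\begin{equation}\label{eq:confinement}
    \E\|\Psi(z^k)-\Psi(z^0)\|^2\leq\Gamma,\qquad \E\hat F_k\geq-\Gamma/2
    \qquad(0\leq k\leq N).
\end{equation}
Let $u$ be the point of Lemma~\ref{lem:model} for $\eta:=1/(12\chi)$.  By
\eqref{eq:stability} and \eqref{eq:confinement},
\[
    -(1-\theta)\E Q(u-z^k)\leq(\chi-1)\E\|\Psi(u)-\Psi(z^k)\|^2
    \leq2(\chi-1)(\eta^2f_0+\Gamma).
\]
Define
\[
    U_k:=\E\bigl[\hat F_k+\delta\|u-v^k\|^2\bigr],\qquad
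    M:=(\eta-2\chi\eta^2)f_0-(2\chi-1)\Gamma.
\]
Then \eqref{eq:step}, \eqref{eq:comparator} and \eqref{eq:confinement} yield
\[
    U_{k+1}\leq(1+\theta)U_k
    +\theta\bigl(-2\E\hat F_k+F(u)+2(\chi-1)(\eta^2f_0+\Gamma)\bigr)
    \leq(1+\theta)U_k-\theta M.
\]
Hence $U_N-M\leq(1+\theta)^N(U_0-M)$, where $(1+\theta)^N\geq2$.  If $U_0\leq M$, this and
$U_N\geq-\Gamma/2$ imply $M\leq2U_0+\Gamma/2$.  If $U_0>M$, the same inequality holds
because $U_0\geq0$.  Since $U_0\leq2\chi\eta^2f_0$ by \eqref{eq:comparator},
\[
    2\chi\Gamma\geq(\eta-6\chi\eta^2)f_0=\frac{f_0}{24\chi}.\qedhere
\]
\end{proof}

\subsection{Global convergence and accelerated residual rate}

We now pass from $f$ back to the AVE residual.  The letter $C$ denotes absolute constants.

\begin{lemma}[Residual reduction]\label{lem:solve}
Let $\delta=2^{-\nu}$ with an integer $\nu\geq0$, and let $0<\zeta\leq1$.  The expected
number of iterations in $\textsc{Solve}(x,\bar x,\delta,\zeta)$ is at most
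$C\chi^2\Lambda\delta^{-1}\log(2\bar\chi/\zeta)$.  Its output $x^+$ always satisfies
\[
    \|\Phi_{\delta,\bar x}(x^+)\|\leq\zeta\|\Phi_{\delta,\bar x}(x)\|.
\]
\end{lemma}

\begin{proof}
Number the passes of the outer loop of \textsc{Solve} by $l=0,\ldots,\nu$.  Pass $l$ uses
$\delta_l=2^l\delta$ and $T_l=8^{-l}T_0$.  Denote its functions \eqref{eq:lifted} by
$r^{[l]}$ and $f^{[l]}$, and its final point by $z^{[l]}=(x^{[l]},w^{[l]})$.  The update of
$c$ gives
\begin{equation}\label{eq:switch}
    r^{[l+1]}(x',w')=r^{[l]}(x',w')+\delta_l(w'-w^{[l]}).
\end{equation}
Consequently $f^{[l+1]}(z^{[l]})\leq f^{[l]}(z^{[l]})\leq T_l=8T_{l+1}$.  Pass $0$ starts
with the value $\|\Phi_{\delta,\bar x}(x)\|^2/\delta=16\bar\chi\zeta^{-2}T_0$.  If $T_0=0$,
no epoch is run and $x^+=x$, so assume $T_0>0$.

Suppose that a pass starts with a value at most $\mu T_l$, where $\mu\geq1$.  By
Proposition~\ref{prop:epoch} and Markov's inequality, it runs more than $s$ epochs with
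probability at most $\min\{1,\mu\exp(-s/(48\chi^2))\}$.  Summing over $s\geq0$ bounds the
expected number of epochs by $1+48\chi^2(1+\log\mu)$.  Here $\mu=16\bar\chi\zeta^{-2}$ for
$l=0$ and $\mu=8$ otherwise.  An epoch of pass $l$ has at most $2\Lambda/\delta_l$
iterations, and $\sum_l\delta_l^{-1}\leq2/\delta$.  This proves the cost bound.

For the accuracy, let
$\alpha:=\sqrt{\chi\delta T_0}\leq\zeta\|\Phi_{\delta,\bar x}(x)\|/4$, so that
$\sqrt{\chi\delta_lT_l}=2^{-l}\alpha$.  For $l\geq1$, Lemma~\ref{lem:stability} with the
parameters of pass $l$ gives
\[
    \delta_l\|w^{[l]}-w^{[l-1]}\|
    \leq\sqrt{\chi\delta_l}\,\bigl(\sqrt{T_l}+\sqrt{8T_l}\bigr)\leq4\cdot2^{-l}\alpha.
\]
Summing \eqref{eq:switch} at $z^{[\nu]}=(x^+,w^{[\nu]})$ and using
$\sum_{i<l}\delta_i=\delta_l-\delta$, we find
\[
    \Phi_{\delta,\bar x}(x^+)=r^{[\nu]}(z^{[\nu]})+(1-\delta)(w^{[\nu]}-|x^+|)
    -\sum_{l=1}^\nu(\delta_l-\delta)(w^{[l]}-w^{[l-1]}).
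\]
Since $\delta_\nu=1$ and $0\leq w^{[\nu]}-|x^+|\leq\sqrt{g(z^{[\nu]})}$, each of the first
two terms has norm at most $\sqrt{T_\nu}\leq2^{-\nu}\alpha$.  The total is at most
$2\cdot2^{-\nu}\alpha+4(1-2^{-\nu})\alpha\leq4\alpha$.
\end{proof}

Let $R_0:=\dist(x^0,S)$, which we may assume positive.  Robinson
\cite[Proposition~1]{Robinson1981} proved that a multifunction whose graph is a finite
union of convex polyhedra is locally upper Lipschitz at every point.  Applied to
$\Phi^{-1}$ at $0$, this gives $\tau_0,\varepsilon_0>0$ such that
$\dist(x,S)\leq\tau_0\|\Phi(x)\|$ whenever $\|\Phi(x)\|\leq\varepsilon_0$.  Hence there is
a number $\tau\geq1$, for instance $\max\{1,\tau_0,R_0/\varepsilon_0\}$, such that
\begin{equation}\label{eq:error-bound}
    \dist(x,S)\leq\tau\|\Phi(x)\|\qquad\text{whenever }\|\Phi(x)\|\leq R_0/\tau.
\end{equation}
Fix any such $\tau$ and put $\nu_*:=\lceil\log_2(8\sqrt\chi\,\tau)\rceil$.  The algorithm
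knows neither $R_0$ nor $\tau$.

\begin{lemma}[Rounds]\label{lem:rounds}
Every point $a^\nu$ computed by Algorithm~\ref{alg:acpb} satisfies
\begin{equation}\label{eq:rounds}
    \|\Phi_{2^{-\nu},x^0}(a^\nu)\|\leq2^{-\nu}R_0,\qquad
    \|\Phi(a^\nu)\|\leq4\sqrt\chi\,2^{-\nu}R_0.
\end{equation}
No round with $\nu>\nu_*$ is started.
\end{lemma}

\begin{proof}
By \eqref{eq:transfer}, the first bound implies the second.  For $\nu=0$ the first bound
follows from Lemma~\ref{lem:solve} and $\|\Phi(x^0)\|\leq(\|A\|+1)R_0\leq\Lambda R_0$.
Assume \eqref{eq:rounds} for $\nu-1$ and let $\delta=2^{-\nu}$.  The identity
$\Phi_{\delta,x^0}=\frac12(\Phi+\Phi_{2\delta,x^0})$ gives
$\|\Phi_{\delta,x^0}(a^{\nu-1})\|\leq5\sqrt\chi\,\delta R_0$.  As
$\zeta_*\leq1/(8\sqrt\chi)$, Lemma~\ref{lem:solve} completes the induction.

In round $\nu_*$ we have $\delta\leq1/(8\sqrt\chi\,\tau)$, so
$\|\Phi(a^{\nu_*})\|\leq R_0/\tau$.  If $\|\Phi(\bar x)\|\leq R_0/\tau$, then
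\eqref{eq:transfer}, Lemma~\ref{lem:solve} and \eqref{eq:error-bound} show that
$x=\textsc{Solve}(\bar x,\bar x,\delta,\zeta_*)$ satisfies
\[
    \|\Phi(x)\|\leq2\sqrt\chi\,(\zeta_*+\delta\tau)\|\Phi(\bar x)\|
    \leq\tfrac12\|\Phi(\bar x)\|.
\]
Thus the exit test of this round is never met.
\end{proof}

\begin{theorem}[Global convergence]\label{thm:global}
Assume \eqref{eq:assumption}.  With probability one, every call of \textsc{Solve}
terminates, and either Algorithm~\ref{alg:acpb} stops at a solution or the whole sequence
of outer iterates converges R-linearly to a solution.
\end{theorem}

\begin{proof}
The calls terminate almost surely by Lemma~\ref{lem:solve}.  If the algorithm does not
stop, Lemma~\ref{lem:rounds} shows that some round $\nu\leq\nu_*$ never ends.  Each step
from $\bar x$ to $x$ in that round at least halves the residual, and \eqref{eq:expansive}
gives $\|x-\bar x\|\leq2^\nu\sqrt\chi\,(1+\zeta_*)\|\Phi(\bar x)\|$.  The step lengths are
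therefore bounded by a geometric sequence with ratio $1/2$.  So the outer iterates
converge R-linearly, and their limit is a zero of the continuous map $\Phi$.
\end{proof}

Let $K_\varepsilon$ be the total number of iterations performed until an outer iterate
first satisfies $\|\Phi(x)\|\leq\varepsilon$.

\begin{theorem}[Accelerated residual rate]\label{thm:rate}
Assume \eqref{eq:assumption}.  There is an absolute constant $C$ such that, with
$C_\chi:=C\chi^{5/2}\log(2\bar\chi)$,
\begin{equation}\label{eq:rate}
    \E K_\varepsilon\leq C_\chi\Lambda\Bigl(\frac{R_0}\varepsilon+\log(3\Lambda)\Bigr)
    \qquad(0<\varepsilon\leq R_0).
\end{equation}
In particular, if $q=1$ and $K\geq2C_\chi\Lambda\log(3\Lambda)$, the best outer iterate $x$
found within $K$ iterations satisfies
\begin{equation}\label{eq:deterministic}
    \|Ax-|x|-b\|\leq\frac{2C_\chi\Lambda R_0}{K}.
\end{equation}
\end{theorem}

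\begin{proof}
Put $J:=\lceil\log_2(4\sqrt\chi\,R_0/\varepsilon)\rceil$ and $J_*:=\min\{J,\nu_*\}$.  By
Lemma~\ref{lem:rounds}, only the initial call and the rounds $\nu\leq J_*$ contribute to
$K_\varepsilon$.  In round $\nu$ we have $\|\Phi(a^\nu)\|\leq2^{J-\nu}\varepsilon$, and
every later call either halves the residual or ends the round.  Hence at most $J-\nu+1$
calls of this round contribute.  The cost bound of Lemma~\ref{lem:solve} holds
conditionally on the past, and
\[
    \sum_{\nu=1}^{J_*}(J-\nu+1)2^\nu
    \leq2^{J_*}\sum_{i\geq0}(J-J_*+1+i)2^{-i}=2^{J_*+1}(J-J_*+2).
\]
Adding the cost of the initial call, we obtain
\begin{equation}\label{eq:count}
    \E K_\varepsilon\leq C\chi^2\log(2\bar\chi)\,\Lambda
    \bigl(2^{J_*}(J-J_*+2)+\log(3\Lambda)\bigr).
\end{equation}
Now $2^{J_*}(J-J_*+2)\leq2^{J+1}\leq16\sqrt\chi\,R_0/\varepsilon$, which proves
\eqref{eq:rate}.  For $q=1$ nothing is random, and the choice
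$\varepsilon=2C_\chi\Lambda R_0/K\leq R_0$ gives $K_\varepsilon\leq K$.
\end{proof}

For a monotone AVE and $\bar\chi=1$, the constant $C_\chi$ is absolute.  With singleton
blocks, \eqref{eq:rate} then corresponds to
$O((\Lambda/n)(R_0/\varepsilon+\log\Lambda))$ dense matrix--vector products, where
$\Lambda/n$ is one plus the average column norm and never exceeds $1+\|A\|$.  The count
guaranteed by \eqref{eq:cppc} is $C_{\rm WX}^2R_0^2/\varepsilon^2$, and the constants in
\cite[(17) and (21)]{WangXia2026} satisfy
$C_{\rm WX}\geq8n+\sqrt n\max_i(\|Ae_i\|+1)$.

The complexity bound survives when no $\bar\chi$ is known.  Run copies $i=1,2,\ldots$ with
$\bar\chi=2^{2^i}$, and let copy $i$ perform one iteration at every time divisible by
$i^2$.  The first copy with $\bar\chi\geq\chi$ has $\bar\chi\leq4\chi^2$, and
$\sum_ii^{-2}<2$.  Thus \eqref{eq:rate} holds for the total count with $\chi$ in place of
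$\bar\chi$, up to a factor $O((\log\log(16\chi))^2)$.

\subsection{Linear rate without a monotonicity margin}

The estimate \eqref{eq:count} also quantifies the linear convergence in
Theorem~\ref{thm:global}.

\begin{theorem}[Linear complexity]\label{thm:linear}
Assume \eqref{eq:assumption}, and let $\tau\geq1$ satisfy \eqref{eq:error-bound}; such a
$\tau$ always exists.  Then, for $0<\varepsilon\leq R_0$,
\begin{equation}\label{eq:linear}
    \E K_\varepsilon\leq C\chi^{5/2}\log(2\bar\chi)\,\Lambda
    \Bigl(\tau\log\Bigl(2+\frac{R_0}{\tau\varepsilon}\Bigr)+\log(3\Lambda)\Bigr).
\end{equation}
If the AVE is uniquely solvable for every $b$, one may take $\tau=\max\{1,c_A\}$.  If
$\sigma_{\min}(A)\geq1+m$ with $0<m\leq1$, in particular if $\sym(A)\succeq(1+m)I$, then
$\chi=1$ and one may take $\tau=1/m$.
\end{theorem}

\begin{proof}
In \eqref{eq:count} we have $2^{J_*}\leq2^{\nu_*}\leq16\sqrt\chi\,\tau$ and
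$J-J_*=(J-\nu_*)^+$.  Moreover $2^{J-\nu_*}\leq R_0/(\tau\varepsilon)$.  This proves
\eqref{eq:linear}.  For $x^*\in S$ and any $x$, there is $D\in\mathcal D$ with
$\Phi(x)=(A-D)(x-x^*)$.  Under unique solvability for all $b$, this gives the global bound
$\|x-x^*\|\leq c_A\|\Phi(x)\|$ of \cite{ZamaniHladik2023}.  Finally,
$\sigma_{\min}(A)\geq1+m$ implies $\sigma_{\min}(A-D)\geq m$ for $D\in\mathcal D$, so
$c_A\leq1/m$.
\end{proof}

\section{Lower bound and examples}\label{sec:examples}

\paragraph{Optimality of the rates.}
Call a method \emph{zero-respecting} if it starts from $x^0=0$ and $b$, and forms new
vectors only by products with $A$ or $A^\top$ and by operations that do not enlarge the
union of the supports of the available vectors.  By \eqref{eq:prox}, ACPB with $q=1$ is
such a method.  We adapt the classical chain construction for linear equations
\cite{Nemirovsky1992}.

\begin{proposition}\label{prop:lower}
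Let $L\geq4$, $0<m\leq L/4$ and $K\geq0$.  There is an AVE with $\|A\|\leq L$ and
$\sym(A)\succeq(1+m)I$ on which every point $x$ formed by a zero-respecting method with at
most $K$ products satisfies
\[
    \|\Phi(x)\|\geq\frac{mR_0}{\sqrt2}\exp\Bigl(-\frac{4m(K+1)}L\Bigr).
\]
For $m=L/(4(K+1))$, this gives $\|\Phi(x)\|\geq LR_0/(16(K+1))$.
\end{proposition}

\begin{proof}
Put $s=L/4$, $k=K+1$ and $n=2k$.  Define $Z$ by $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$, and
take $A=(1+m)I+s(I-Z)$ and $b=e_1$.  The two matrix conditions follow from $\|Z\|=1$.  The
unique solution is $x_i^*=\varrho^{i-1}/(m+s)$, where $\varrho=s/(m+s)\geq\exp(-m/s)$.
Since $A$ is bidiagonal, $x$ vanishes outside the first $k$ coordinates.  Hence
\[
    \|x-x^*\|^2\geq\sum_{i>k}(x_i^*)^2=\varrho^{2k}\sum_{i\leq k}(x_i^*)^2
    \geq\tfrac12\varrho^{2k}R_0^2.
\]
The claim follows from $\|\Phi(x)\|\geq m\|x-x^*\|$.
\end{proof}

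Thus, for $q=1$ and bounded $\bar\chi$, the leading terms of \eqref{eq:rate} and
\eqref{eq:linear} are optimal in this model up to constant factors.

\paragraph{Transposed products.}
Let $P$ be the cyclic shift $Pe_i=e_{i+1}$, $Pe_n=e_1$, and take $A=2P$ and $b=e_1$.  Then
$\chi=1$, $\|A\|=2$ and $R_0\leq1$.  A zero-respecting method that uses at most $n-2$
products with $A$ and none with $A^\top$ only forms points with $x_n=0$.  At such points
$\Phi_1(x)=-|x_1|-1$.  In this model, transposed products are therefore necessary for any
dimension-free rate on sufficient AVEs.

\paragraph{Beyond norm conditions.}
For $n=3$, let $A=I+\frac12P$.  Then $\det(A-D)=\prod_i(1-D_{ii})+\frac18>0$ for all
$D\in\mathcal D$, so $\chi<\infty$ by Proposition~\ref{prop:class}.  Two eigenvalues of $A$
have modulus $\sqrt3/2$.  Hence $\Phi$ is not monotone, and $A^{-1}$ has norm greater than
one in every induced norm.  The handicap of a block-diagonal matrix is the largest
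handicap of its blocks.  Direct sums of this matrix with monotone blocks thus give
nonmonotone AVEs of any large dimension, with possibly unbounded solution sets, for which
$C_\chi$ is an absolute constant.

\section{Conclusion}

Monotonicity is not needed for an accelerated first-order rate on AVEs.  Under a finite
handicap and solvability, ACPB converges linearly to a solution and has a uniform residual
complexity of order $\varepsilon^{-1}$, using only closed-form proximal steps and column
products.  The results are theoretical: we have not run numerical experiments, and the
absolute constants have not been optimized.  We do not know whether the exponent $5/2$ of
the handicap can be lowered, or whether the single-column bound is optimal.

\end{document}
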